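\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\iBER}{\mathrm{iBER}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Reed--Solomon Codes over $\F_{2^b}$ Achieve Symmetric Capacity in Information--bit Error Rate\\ for Almost Every Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting information--bit error rate, under optimal decoding, of Reed--Solomon codes over $\F_q$, $q=2^b$, whose symbols are sent bit by bit. The evaluation points, the column multipliers and the field size are arbitrary, so the full-length codes are included. The length $n$ tends to infinity, the rate tends to a limit in $(0,1)$, and all symbols are expanded in one and the same basis. For almost every basis, and simultaneously for all binary-input memoryless channels, the information--bit error rate of a systematic encoder tends to zero below the symmetric capacity, and to the uncoded error rate above it. If $\log\log q=o((\log n)^{1/3})$, as happens for primitive codes, the word error rate also vanishes below the symmetric capacity. The main step uses the polynomial Freiman--Ruzsa theorem to show that, for any code in a random basis, noise is asymptotically no worse than the erasure of whole bit planes. We give neither an explicit basis nor an efficient decoder.
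\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{Reed--Solomon} code is designed in terms of symbols, but it is usually transmitted as bits. Its user wants to know what fraction of the message bits is wrong after decoding, that is, the information--bit error rate (iBER), as a function of the channel bit-error rate $p$. Lobillo, Navarro and G\'omez-Torrecillas \cite{LNG} estimate this function for a maximum-distance-separable (MDS) code over $\F_{2^b}$. They assume a bounded distance decoder, and they replace the binary channel by a symbol channel in which all wrong symbols are equally likely. In their plots, the contribution of the detected errors approaches the line $\iBER=p$ as the noise grows.

Much of what the code can do is invisible in that model. If $p$ is fixed and $b$ grows, nearly every received symbol is wrong, although most of its bits are right. In this range neither bounded distance decoding nor list decoding from symbol errors is of any help, even with the optimal radius recently reached over prime fields \cite{BCPZZ}. The performance is governed by the \emph{binary image} of the code, which is obtained by expanding each symbol in a basis of $\F_{2^b}$ over $\F_2$. The weight distribution of this image depends on the basis and has been computed only in special cases, see e.g.\ \cite{KasamiLin,PollaraArnold}.

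The usual way around this difficulty is to multiply each coordinate by an independent random scalar \cite{Retter,KhamyMcEliece}. Zheng and Ma \cite{ZhengMa} prove that the resulting ensemble achieves the symmetric capacity, with a random coset added if the channel is not symmetric. This says nothing about a prescribed code, such as the primitive one. Once the code is fixed, only the basis is left to choose. It is described by $b^2$ bits, which for a full-length code is the square of the logarithm of the length, and it is shared by all the coordinates. A similar lack of independence arises for concatenated codes with a single inner code \cite{DMW}. The capacity theorems based on symmetry concern the erasure channel \cite{KKMPSU}, or use the nesting of Reed--Muller codes \cite{ReevesPfister,AbbeSandon,ASSV}, whose rate barely changes when a suitable half of the coordinates is deleted. An MDS code with rate in $(0,1)$ has no such property. Finally, erasure performance can be transferred to other symmetric channels \cite{HSS}, but in general only up to the rate $1-Z$, where $Z$ is the Bhattacharyya parameter \cite{Bhatt}.

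In this paper we show that the basis alone is enough. Take \emph{any} sequence of generalized Reed--Solomon codes in characteristic two, with length $n\to\infty$ and rate tending to $R_0\in(0,1)$. For all but a vanishing fraction of the bases, the following statements hold simultaneously for every binary-input memoryless channel $W$, whose symmetric capacity we denote by $I(W)$.
\begin{enumerate}
\item The equivocation per transmitted bit tends to $\max\{R_0-I(W),0\}$ (Theorem \ref{equivocation}).
\item With a systematic encoder and optimal decoding, the iBER tends to zero if $R_0<I(W)$, and to the error rate of an uncoded bit if $R_0>I(W)$ (Theorem \ref{iber}).
\item If $R_0<I(W)$ and $\log b=o((\log n)^{1/3})$, the word error rate of maximum-likelihood (ML) decoding tends to zero (Theorem \ref{word}). This covers all fields of size polynomial in $n$.
\end{enumerate}
On the binary symmetric channel, the optimal iBER curve therefore tends to zero up to the Shannon limit and to the line $\iBER=p$ beyond it. We do not prove these statements for any particular basis, nor for MDS codes other than the generalized Reed--Solomon ones.

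The proof views a codeword as $b$ \emph{bit planes} of length $n$. The sum of two random planes is again a random plane. Together with the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}, this forces a random plane, given the observations of the others and a little side information, to be close to uniform on an affine subspace. Such a plane yields at least a fraction $I(W)$ of its entropy to the receiver. So the channel may be replaced by one that erases whole planes, and what remains is a problem of linear algebra. The use of \cite{GGMT} in a capacity proof is due to Abbe, Sandon, Shashkov and Viazovska \cite{ASSV}, who identify the subspace by means of the symmetries of Reed--Muller codes. Here the subspace need not be identified, and no symmetry of the code is used.

Throughout, $q=2^b$, $0<k<n\leq q$, and
\[
\code=\{(u_1f(x_1),\dots,u_nf(x_n)) : f\in\F_q[z],\ \deg f<k\},
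\]
where the $x_i\in\F_q$ are distinct and the $u_i\in\F_q$ are non-zero. Logarithms and entropies are binary, $h$ is the binary entropy function, and $a^+=\max\{a,0\}$. We put
\[
R=k/n,\qquad N=nb,\qquad \ell=\log n\leq b.
\]
For $c\in\F_q^n$ and $\lambda\in\F_q$, the plane $c[\lambda]\in\F_2^n$ has coordinates $\Tr(\lambda c_i)$, where $\Tr$ is the trace to $\F_2$. The binary image of $c$ in a basis is $(c[\lambda_1],\dots,c[\lambda_b])$, where $(\lambda_a)$ is the dual basis. Independent uniform elements $\lambda_1,\dots,\lambda_b$ form a basis with probability $\prod_{i=1}^b(1-2^{-i})>1/4$, and this basis is then uniform.

A channel $W$ has input alphabet $\F_2$ and a finite output alphabet, but see Remark \ref{continuous}. We write $W(B)$ for the output when the bits of $B$ are sent independently. The mutual information for an input equal to $1$ with probability $\pi$ is $I_W(\pi)$, and $I(W)=I_W(1/2)$. The error rate of an uncoded bit is $P_W=\frac12\sum_y\min\{W(y|0),W(y|1)\}$.

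In Section \ref{s2} we count the codewords that vanish on several random planes. In Section \ref{s3} we compare noisy planes with erased ones and obtain the equivocation. The constants implied by $O(\cdot)$ in these two sections are absolute. Section \ref{s4} deals with the iBER and Section \ref{s5} with the word error rate. The known inequalities that we need are stated in the Appendix.

\section{Counting codewords with zero planes}\label{s2}

Let $0\leq t\leq b$, let $\lambda_1,\dots,\lambda_t$ be independent and uniform in $\F_q$, and put
\[
G_t=\E\dim_{\F_2}\{c\in\code : c[\lambda_1]=\dots=c[\lambda_t]=0\}.
\]
There are $kb$ binary unknowns and $tn$ equations, so $G_t\geq(kb-tn)^+$. Our goal in this section is to show that this bound is nearly attained. The set in question is a subspace subcode. For cyclic Reed--Solomon codes, its dimension is expressed through Frobenius conjugates in \cite{HMS}, and we start from the same idea.

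Let $\K$ be an algebraic closure of $\F_q$. Products and powers of vectors in $\K^n$ are taken coordinatewise. With $x=(x_i)$ and $u=(u_i)$, the conjugates of $\code$ are the $k$-dimensional $\K$-spaces
\[
\code_s=\{u^{2^s}f(x^{2^s}) : f\in\K[z],\ \deg f<k\},\qquad 0\leq s<b.
\]
Let $\mathcal D=\code_0\times\dots\times\code_{b-1}$. A \emph{row} $\nu\in\K^b$ defines the linear map
\[
\varphi_\nu:\mathcal D\to\K^n,\qquad (c_0,\dots,c_{b-1})\mapsto\sum_s\nu_sc_s.
\]
The \emph{kernel} of a list of rows is the intersection of the kernels of their maps. For $\lambda\in\F_q$, let $\hat\lambda=(\lambda,\lambda^2,\dots,\lambda^{2^{b-1}})$. The map $\lambda\mapsto\hat\lambda$ is additive. It takes a basis $\beta_1,\dots,\beta_b$ of $\F_q$ over $\F_2$ to a basis of $\K^b$, because the Moore matrix $(\beta_j^{2^s})$ is regular.

\begin{lem}\label{conjugates}
$G_t$ is the expected $\K$-dimension of the kernel of $\hat\lambda_1,\dots,\hat\lambda_t$.
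\end{lem}

\begin{IEEEproof}
Consider the $\K$-linear map $\K\otimes_{\F_2}\code\to\mathcal D$ given by $1\otimes c\mapsto(c^{2^s})_s$. For $0\leq i<k$, it sends $1\otimes\beta_jux^i$ to $(\beta_j^{2^s}(ux^i)^{2^s})_s$. Since the Moore matrix is regular, it is an isomorphism. It turns the scalar extension of $c\mapsto c[\lambda]=\sum_s\lambda^{2^s}c^{2^s}$ into $\varphi_{\hat\lambda}$, and extension of scalars preserves the dimension of a kernel.
\end{IEEEproof}

Let $\kappa_t$ be the least dimension of the kernel of $t$ arbitrary rows in $\K^b$. The rows $\hat\lambda$ are very special, but they do almost as well.

\begin{lem}\label{generic}
$G_t\leq\kappa_t+O(Nb^{-1/3})$.
\end{lem}

\begin{IEEEproof}
We may assume $b\geq2$. Let $r=\lceil\log b\rceil$, and let $\omega_1,\dots,\omega_r$ be a basis of $\F_{2^r}\subseteq\K$ over $\F_2$. A \emph{narrow} row is $\hat\lambda$ with $\lambda$ uniform. A \emph{wide} row is $\sum_{i=1}^r\omega_i\nu^{(i)}$, where the $\nu^{(i)}$ are independent narrow rows. Equivalently, it is $\sum_j\xi_j\hat\beta_j$ with the $\xi_j$ independent and uniform in $\F_{2^r}$.

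We first deal with wide rows. The joint map of the $t$ rows $\sum_j\xi_{aj}\hat\beta_j$ has a matrix whose entries are linear forms in the $\xi_{aj}$. Its largest rank over $\K$ is $\rho=kb-\kappa_t$, so some $\rho\times\rho$ minor is a non-zero polynomial of degree $\rho$. At a point where the rank is $\rho-i$, constant row operations make $i$ rows of that submatrix vanish, so the minor has multiplicity at least $i$. By Lemma \ref{multiplicity}, the kernel of $t$ independent wide rows has expected dimension at most
\begin{equation}\label{eq:wide}
\kappa_t+\rho/2^r\leq\kappa_t+N/b.
\end{equation}

Next we compare the two kinds of rows on a fixed subspace $\mathcal E\subseteq\mathcal D$. Let $A_1,A_2,\dots$ be the restrictions to $\mathcal E$ of the maps of independent narrow rows, and put
\[
v=\E\rank A_1,\qquad v'=\E\rank(A_1|_{\ker A_2}).
\]
The image of $(A_1,A_2)$ has expected codimension $v-v'$ in $\im A_1\times\im A_2$. Addition maps these two spaces onto $\im(A_1+A_2)$ and $\im A_1+\im A_2$, respectively. As $A_1+A_2$ is distributed like $A_1$,
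\[
\E\dim(\im A_1+\im A_2)\leq v+(v-v').
\]
So each $\im A_i$ with $i\geq2$ has expected dimension at most $v-v'$ modulo $\im A_1$. The image of $\sum_i\omega_iA_i$ lies in $\sum_i\im A_i$. Hence the expected rank of a wide row on $\mathcal E$ is at most $v+r(v-v')$.

Let $\Psi_{j,s}$ be the expected dimension of the kernel of $j$ narrow rows, $t-j$ wide rows and $s$ auxiliary narrow rows, all independent. Fix $j\geq1$. Let $v_s$ be the expected rank of a new narrow row on the kernel of $j-1$ narrow, $t-j$ wide and $s$ auxiliary rows. The previous paragraph gives
\[
\Psi_{j,s}-\Psi_{j-1,s}\leq r(v_s-v_{s+1}).
\]
Since $0\leq v_s\leq n$, the average of the right side over $0\leq s<m$ is at most $rn/m$. Moreover $G_t\leq\Psi_{t,s}+sn$ by Lemma \ref{conjugates}, and $\Psi_{0,s}$ is bounded by \eqref{eq:wide}. Summing over $j$,
\[
G_t\leq\kappa_t+N/b+mn+rN/m.
\]
It remains to take $m=\lceil b^{2/3}\rceil$.
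\end{IEEEproof}

We are now free to choose the rows. The next two lemmata contain the only use that we make of the polynomial structure of $\code$, apart from its minimum distance.

\begin{lem}\label{growth}
Let $P\subseteq\K[z]$ be a space of polynomials of degree less than $k$, let $D\geq1$ be an integer, and let $J=\lfloor(n-k)/D\rfloor$. Then $P'=\sum_{i=0}^Jz^{iD}P$ consists of polynomials of degree less than $n$, and
\[
\dim P\leq R\dim P'+D.
\]
\end{lem}

\begin{IEEEproof}
The first claim holds because $k+JD\leq n$. The non-zero elements of $P$ have exactly $\dim P$ different degrees. These degrees meet at least $\dim P/\lceil k/D\rceil$ classes modulo $D$. Adding $D,2D,\dots,JD$ to the largest degree in each class produces new degrees in $P'$, so
\[
\dim P'\geq\Big(1+\frac{J}{\lceil k/D\rceil}\Big)\dim P\geq\frac{n}{k+D}\dim P.
\]
The last inequality is trivial if $k+D\geq n$. Otherwise it follows from $J\geq(n-k-D)/D$ and $\lceil k/D\rceil\leq(k+D)/D$. Since $\dim P'\leq n$, the lemma follows.
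\end{IEEEproof}

\begin{lem}\label{progression}
Let $s_0,s_0+g,\dots,s_0+(L-1)g$ be a progression in $\{0,\dots,b-1\}$, with $g\geq1$. Let $0\leq t'\leq L$, and let $(M_{aj})$ be a $t'\times L$ Vandermonde matrix over $\K$ with distinct nodes. The solutions of
\begin{equation}\label{eq:system}
\sum_{j=0}^{L-1}M_{aj}c_j=0\qquad(1\leq a\leq t')
\end{equation}
with $c_j\in\code_{s_0+jg}$ form a space of dimension at most
\[
n(RL-t')^++n\sqrt L+L\big(2^{1-g}n+2^{Lg}\big).
\]
\end{lem}

\begin{IEEEproof}
Write $E_j=\code_{s_0+jg}$, and let $z_j=x^{2^{s_0+jg}}$ be its vector of evaluation points. Put $y=z_{L-1}$. Then $y=z_j^{D_j}$, where $D_j=2^{(L-1-j)g}$. For subspaces $U_0,\dots,U_{L-1}$ of $\K^n$, consider the solutions of \eqref{eq:system} with $c_l\in U_l$ for all $l$. We shall replace $E_0,E_1,\dots$, in this order, by $0$ or $\K^n$.

Fix $j$, and suppose that $U_l\in\{0,\K^n\}$ for $l<j$ and $U_l=E_l$ for $l>j$. Let $d(U)$ be the dimension of the solution space when $U_j=U$. Let $S$ be the space of the components $c_j$ of the solutions when $U_j=\K^n$. Projection onto $c_j$ gives
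\begin{equation}\label{eq:projection}
d(U)=d(0)+\dim(S\cap U).
\end{equation}

Let $J=\lfloor(n-k)/D_j\rfloor$. For each $l>j$, enlarge $E_l$ by raising its degree bound from $k$ to $k+JD_l$. Let $S'\supseteq S$ be defined like $S$, but with these larger spaces. Then
\[
\dim S'-\dim S\leq\sum_{l>j}JD_l\leq n\sum_{i\geq1}2^{-ig}\leq2^{1-g}n.
\]
Let $0\leq i\leq J$. Multiplying every $c_l$ by $y^i$ preserves \eqref{eq:system}, preserves $0$ and $\K^n$, and takes $E_l$ into its enlargement for $l>j$. Therefore $y^iS\subseteq S'$.

Now apply Lemma \ref{growth}, with $D=D_j$, to the space $P$ of polynomials that represent the elements of $S\cap E_j$. The evaluation map of $E_j$ is injective on polynomials of degree less than $n$, and it sends $P'$ into $S'$. Hence
\[
\dim(S\cap E_j)\leq R\dim S'+D_j\leq R\dim S+2^{1-g}n+2^{Lg}.
\]
By \eqref{eq:projection}, this says that
\[
d(E_j)\leq(1-R)\,d(0)+R\,d(\K^n)+2^{1-g}n+2^{Lg}.
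\]

After $L$ such steps, each $U_l$ is $\K^n$ with probability $R$ and $0$ otherwise, independently. If $\tau$ of them equal $\K^n$, the solution space has dimension $n(\tau-t')^+$, because any $t'$ columns of the matrix are independent. The variable $\tau$ has mean $RL$ and variance at most $L$, so $\E(\tau-t')^+\leq(RL-t')^++\sqrt L$.
\end{IEEEproof}

\begin{thm}\label{count}
For $0\leq t\leq b$,
\[
G_t=(kb-tn)^++O(N\ell^{-1/3}).
\]
\end{thm}

\begin{IEEEproof}
As $G_t\leq N$, we may assume that $n$ is large. Put $g=\lceil\log\ell\rceil$ and $L_0=\lfloor\ell/(4g)\rfloor\geq1$. Each class modulo $g$ in $\{0,\dots,b-1\}$ has at least $L_0$ elements. Split it into progressions of difference $g$ whose lengths $L$ satisfy $L_0\leq L<2L_0$. To each progression assign $t'=\lfloor tL/b\rfloor$ rows supported on it, as in Lemma \ref{progression}. At most $t$ rows are used, and their kernel is the direct sum of the solution spaces of the progressions.

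We have $2^{1-g}\leq2/\ell$, $2^{Lg}\leq\sqrt n$ and $(RL-t')^+\leq L(R-t/b)^++1$. The lengths $L$ add up to $b$, so
\[
\kappa_t\leq N(R-t/b)^++O\big(N(L_0^{-1/2}+\ell^{-1}+n^{-1/2})\big)=(kb-tn)^++O(N\ell^{-1/3}).
\]
Lemma \ref{generic} and $b\geq\ell$ complete the proof.
\end{IEEEproof}

\section{Noisy planes}\label{s3}

In this section we reduce an arbitrary channel to the situation of Section \ref{s2}. For a random vector $B$ in $\F_2^n$, its \emph{doubling} is $\sigma(B)=H(B+B')-H(B)$, where $B'$ is an independent copy of $B$. Note that $0\leq\sigma(B)\leq n$.

\begin{lem}\label{doubling}
For every random vector $B$ in $\F_2^n$ and every channel $W$,
\[
I(B;W(B))\geq I(W)H(B)-15\sqrt{n\,\sigma(B)}.
\]
\end{lem}

\begin{IEEEproof}
Write $\sigma=\sigma(B)$. Take $V$ and $U$ as in Lemma \ref{pfr}, and let $r=\dim V$. The numbers $H(B+U)-H(B)$ and $H(B+U)-r$ are non-negative, so each is at most $11\sigma$. In particular, $r\geq H(B)-11\sigma$.

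Let $J$ be an information set of $V$, so that $|J|=r$. The vector $B$ is determined by $B_J$ and its class modulo $V$, and this class has entropy $H(B+U)-r$. Therefore
\[
r-H(B_J)\leq H(B+U)-H(B)\leq11\sigma.
\]
For $i\in J$, let $\pi_i$ be the conditional probability of $B_i=1$ given the earlier coordinates in $J$. Then $\sum_{i\in J}\E(1-h(\pi_i))\leq11\sigma$. Pinsker's inequality $(1-2\pi)^2\leq2\ln2\,(1-h(\pi))$ and the Cauchy--Schwarz inequality give $\sum_{i\in J}\E|1-2\pi_i|\leq4\sqrt{n\sigma}$. By Lemma \ref{channel},
\[
I(B;W(B))\geq I(B_J;W(B_J))\geq I(W)\sum_{i\in J}\E\big(1-|1-2\pi_i|\big)\geq I(W)H(B)-11\sigma-4\sqrt{n\sigma}.
\]
Finally, $\sigma\leq\sqrt{n\sigma}$.
\end{IEEEproof}

\begin{prop}\label{oneplane}
Let $X$ be any random vector in $\F_q^n$. Put $v=\E_\lambda H(X[\lambda])$ and $\Delta=\E_{\lambda,\mu}I(X[\lambda];X[\mu])$, where $\lambda,\mu$ are independent and uniform in $\F_q$. Then
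\[
\E_\lambda I(X;W(X[\lambda]))\geq I(W)\,v-27\sqrt{n\Delta}.
\]
\end{prop}

\begin{IEEEproof}
Apply Lemma \ref{bsg} to $A=X[\lambda]$ and $B=X[\mu]$, whose sum is $Z=X[\lambda+\mu]$. The elements $\lambda$, $\mu$ and $\lambda+\mu$ are uniform and pairwise independent. So $A$, $B$ and $Z$ have the same average entropy, and the doubling of $(A\mid Z=z)$, averaged over $\lambda$, $\mu$ and $z$, is at most $3\Delta$. For the same reason, the average of $H(A|Z)$ is $v-\Delta$.

Since $W(A)$ is independent of $X$ given $A$, we have $I(X;W(A))=I(A;W(A))\geq I(A;W(A)|Z)$. Lemma \ref{doubling} and Jensen's inequality now give
\[
\E_\lambda I(X;W(X[\lambda]))\geq I(W)(v-\Delta)-15\sqrt{3n\Delta}.
\]
The result follows from $\Delta\leq n$ and $1+15\sqrt3<27$.
\end{IEEEproof}

Let $\lambda_1,\lambda_2,\dots$ be uniform in $\F_q$, and independent of each other and of $X$. For $t\geq0$, put
\begin{equation}\label{eq:Ht}
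O_a=\big(\lambda_a,W(X[\lambda_a])\big),\qquad H_t(W)=H(X\mid O_1,\dots,O_t).
\end{equation}
We write $H_t^0$ for the value of $H_t$ on the noiseless channel. To make $\Delta$ small, we reveal a random number of auxiliary planes. This device is adapted from the pinning arguments of \cite{Montanari,RaghavendraTan}, and it has already appeared in Lemma \ref{generic}.

\begin{thm}\label{comparison}
Let $X$ be any random vector in $\F_q^n$, let $W$ be any channel, and let $0\leq t\leq b$. If $\tau$ is binomial with parameters $t$ and $I(W)$, then
\[
H_t(W)\leq\E H_\tau^0+O(Nb^{-1/3}).
\]
\end{thm}

\begin{IEEEproof}
For $0\leq j\leq t$ and $s\geq0$, let $\Phi_{j,s}$ be the entropy of $X$ given the following observations:
\begin{itemize}
\item for $a\leq j$, the noisy plane $W(X[\lambda_a])$;
\item for $j<a\leq t$, independently, the exact plane $X[\lambda_a]$ with probability $I(W)$, and an erasure otherwise;
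\item the exact planes $X[\mu_1],\dots,X[\mu_s]$, for further independent uniform elements $\mu_i$.
\end{itemize}
The elements $\lambda_a$ and $\mu_i$ are also given.

Fix $j\geq1$. Let $T_s$ consist of all these data except those of the plane with index $j$, and put $v_s=H(X[\lambda_j]\mid T_s,\lambda_j)$. Then
\[
\Phi_{j,s}-\Phi_{j-1,s}=I(W)\,v_s-I\big(X;W(X[\lambda_j])\mid T_s,\lambda_j\big).
\]
Apply Proposition \ref{oneplane} to the conditional law of $X$ given $T_s$. The averages of $v$ and $\Delta$ are $v_s$ and $v_s-v_{s+1}$. By Jensen's inequality,
\[
\Phi_{j,s}-\Phi_{j-1,s}\leq27\sqrt{n(v_s-v_{s+1})}.
\]
Since $0\leq v_s\leq n$, the average of the right side over $0\leq s<m$ is at most $27n/\sqrt m$.

We also have $H_t(W)\leq\Phi_{t,s}+sn$ and $\Phi_{0,s}\leq\E H^0_\tau$. Summing over $j$,
\[
H_t(W)\leq\E H_\tau^0+27N/\sqrt m+mn.
\]
Take $m=\lceil b^{2/3}\rceil$.
\end{IEEEproof}

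From now on, $X$ is a uniform codeword of $\code$. Then $H_t^0=G_t$. Since $\E|\tau-tI(W)|\leq\sqrt b$, Theorems \ref{count} and \ref{comparison} yield the following bound.

\begin{cor}\label{mean}
For every channel $W$ and $0\leq t\leq b$,
\[
H_t(W)\leq N\Big(R-\frac tb\,I(W)\Big)^++O(N\ell^{-1/3}).
\]
\end{cor}

Given a basis, let $Y$ be the output of $W$ when the binary image of $X$ is sent. We now pass from the average to a single basis that serves all channels.

\begin{thm}\label{equivocation}
There is an absolute constant $c_0$ with the following property. For every generalized Reed--Solomon code over $\F_{2^b}$, all bases, except for a fraction at most $c_0e^{-\sqrt b}$, satisfy
\begin{equation}\label{eq:good}
0\leq\frac{H(X|Y)}{N}-\big(R-I(W)\big)^+\leq c_0(\log n)^{-1/4}\qquad\text{for every channel $W$.}
\end{equation}
\end{thm}

\begin{IEEEproof}
Each transmitted bit is uniform, so $I(X;Y)\leq NI(W)$. This gives the lower bound. For the upper bound we may assume that $n$ is large.

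Fix $W$, and regard $H(X|Y)$ as a function of arbitrary $\lambda_1,\dots,\lambda_b\in\F_q$. Its mean is $H_b(W)$. One plane carries at most $n$ bits of information, so changing one $\lambda_a$ changes the function by at most $n$. By Lemma \ref{mcdiarmid}, it exceeds its mean by more than $N\ell^{-1/4}$ with probability at most $e^{-2b/\sqrt\ell}\leq e^{-2\sqrt b}$. In view of Corollary \ref{mean}, the required bound holds for $W$ outside a fraction $4e^{-2\sqrt b}$ of the bases.

Let $M=\lceil\ell^{1/3}\rceil$. Classify the channels by the integers $\lfloor MI_W(j/M)\rfloor$, $0<j<M$, and choose one channel in each class. There are at most $(M+1)^M=O(e^{\sqrt b})$ classes. So the bound holds for all the chosen channels outside a fraction $O(e^{-\sqrt b})$ of the bases.

If $W$ and $W'$ lie in the same class, Lemma \ref{channel} gives
\[
\eta:=\sup_\pi|I_W(\pi)-I_{W'}(\pi)|\leq1/M+2h(1/M)=O(\ell^{-1/4}).
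\]
Given the other $N-1$ outputs, observing one bit through $W$ lowers the entropy of $X$ by $\E I_W(\pi)$, where $\pi$ is the conditional probability that this bit is $1$. Hence replacing $W$ by $W'$, one bit at a time, changes $H(X|Y)$ by at most $\eta N$. As $|I(W)-I(W')|\leq\eta$, the bound extends to every channel.
\end{IEEEproof}

A basis that satisfies \eqref{eq:good} will be called \emph{good}.

\section{Information--bit errors}\label{s4}

In the rest of the paper we consider a sequence of codes with $n\to\infty$ and $R\to R_0\in(0,1)$. Then $b\to\infty$, so the fraction of good bases tends to one. Implied constants may now depend on $R_0$ and on the channel.

A small equivocation does not by itself imply a small error rate, since a few distant codewords may remain equally likely. To separate them, we set aside a weak independent observation of every bit.

\begin{lem}\label{split}
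Let $I(W)>R_0$. There are a channel $W_1$ with $I(W_1)>R_0$ and a binary symmetric channel $W_2$ with crossover probability less than $1/2$, both with rational transition probabilities, such that the channel
\[
(W_1\times W_2)(y,z|x)=W_1(y|x)W_2(z|x)
\]
can be simulated from the output of $W$.
\end{lem}

\begin{IEEEproof}
Let $Q(y)=(W(y|0)+W(y|1))/2$, which we may assume positive for all $y$. By continuity, there is $\varepsilon\in(0,1)$ such that $W^*=(1-\varepsilon)W+\varepsilon Q$ has $I(W^*)>R_0$. Define $V$ by
\[
W_1(y|x)W_2(z|x)=(1-\varepsilon)W(y|x)/2+\varepsilon V(y,z|x).
\]
As $W_1$ tends to $W^*$ and the crossover probability of $W_2$ tends to $1/2$, we have $V(y,z|x)\to Q(y)/2$.

Choose an output $y_0$ for which the two numbers $\alpha_x=W(y_0|x)$ differ. The equations
\[
V(\cdot|x)=\alpha_x\rho+(1-\alpha_x)\rho'\qquad(x=0,1)
\]
determine $\rho$ and $\rho'$ as fixed affine combinations of $V(\cdot|0)$ and $V(\cdot|1)$. Both have total mass one and tend to $Q/2$. So they are probability distributions for rational $W_1$ and $W_2$ close enough to the limit, and then also $I(W_1)>R_0$.

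The simulation is as follows. On receiving $y$, with probability $1-\varepsilon$ output $y$ and a fair bit. Otherwise, sample from $\rho$ if $y=y_0$, and from $\rho'$ if $y\neq y_0$.
\end{IEEEproof}

Let $B_1,\dots,B_N$ be the transmitted bits. The encoder is systematic on some set of $k$ symbols, so that $kb$ of these bits are information bits. The least error probability for $B_i$ is $P_i=\E\min_a\Pr(B_i=a|Y)$. We denote by $\iBER$ the average of $P_i$ over the information bits.

\begin{thm}\label{iber}
Consider generalized Reed--Solomon codes in characteristic two with $n\to\infty$ and $R\to R_0\in(0,1)$, each expanded in a good basis. For every channel $W$ and every choice of the information symbols,
\[
\iBER=\begin{cases}
O\big((\log n)^{-1/4}\big) & \text{if $R_0<I(W)$,}\\[2pt]
P_W-O\big((\log n)^{-1/8}\big) & \text{if $R_0>I(W)$.}
\end{cases}
\]
\end{thm}

\begin{IEEEproof}
Suppose that $R_0<I(W)$. Simulate from $Y$ the outputs $Y^1$ and $Y^2$ of the channels in Lemma \ref{split}. Let $\pi_i=\Pr(B_i=1\mid Y^1,Y^2_1,\dots,Y^2_{i-1})$. Processing $Y$ cannot lower the error probability, so $\E\min\{\pi_i,1-\pi_i\}\geq P_i$. By the chain rule and Lemma \ref{channel},
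\[
H(X|Y^1)\geq I(X;Y^2|Y^1)=\sum_{i=1}^N\E I_{W_2}(\pi_i)\geq2I(W_2)\sum_{i=1}^NP_i.
\]
The left side is $O(N\ell^{-1/4})$ by \eqref{eq:good}. Dividing by $kb=RN$ gives the first case.

Suppose that $R_0>I(W)$. Choose $\varepsilon\in(0,1)$ with $I(W)+\varepsilon(1-I(W))<R_0$. This number is the symmetric capacity of the channel that acts as $W$ and, with probability $\varepsilon$, also reveals its input. Let $A$ be the set of revealed positions. Applying \eqref{eq:good} to both channels,
\[
\varepsilon\sum_{i=1}^NH(B_i|Y)\geq H(B_A|Y,A)=H(X|Y)-H(X|Y,A,B_A)\geq\varepsilon N(1-I(W))-O(N\ell^{-1/4}).
\]
Since $H(B_i|Y_i)=1-I(W)$, it follows that $\sum_iI(B_i;Y|Y_i)=O(N\ell^{-1/4})$. By Pinsker's inequality,
\[
0\leq P_W-P_i\leq\E\big|\Pr(B_i=1|Y)-\Pr(B_i=1|Y_i)\big|\leq\sqrt{I(B_i;Y|Y_i)}.
\]
Averaging over the information bits and using the Cauchy--Schwarz inequality, we obtain the second case.
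\end{IEEEproof}

\begin{cor}
Under the hypotheses of Theorem \ref{iber}, let $p^*\in(0,1/2)$ satisfy $1-h(p^*)=R_0$. On the binary symmetric channel with bit-error rate $p$,
\[
\lim\iBER=\begin{cases}0 & \text{if $0\leq p<p^*$,}\\ p & \text{if $p^*<p\leq1/2$.}\end{cases}
\]
\end{cor}

Thus, beyond the Shannon limit, the diagonal seen in the plots of \cite{LNG} cannot be improved asymptotically by any decoder. Reproducing the received information bits is optimal there.

\section{Word errors}\label{s5}

It remains to remove the last wrong bits. We first show that the observation through $W_1$ and a few exact symbols determine the codeword. The argument is that of hashing a block source with a single seed \cite{ChorGoldreich}.

\begin{lem}\label{fewsymbols}
Let $T=(O_1,\dots,O_b)$ be as in \eqref{eq:Ht}. Let $A$ be an independent uniform set of $j$ symbol positions, and let $\delta_j$ be the least error probability in guessing $X$ from $(T,A,X_A)$. Then
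\[
H_b(W)-H_{b+1}(W)\geq\frac{(1-R)\,I(W)}{2}\sum_{j=0}^{n-1}\delta_j.
\]
\end{lem}

\begin{IEEEproof}
Write $\mu=\lambda_{b+1}$. The left side is $I(X;W(X[\mu])\mid T,\mu)$. Order the positions at random as $i_1,\dots,i_n$, and let $A_j=\{i_1,\dots,i_j\}$. Let $\pi_j$ be the probability of $\Tr(\mu X_{i_{j+1}})=1$ given $T$, $\mu$, the order and $X_{A_j}$. By Lemma \ref{channel},
\[
H_b(W)-H_{b+1}(W)\geq\sum_{j=0}^{n-1}\E I_W(\pi_j)\geq I(W)\sum_{j=0}^{n-1}\E\,2\pi_j(1-\pi_j).
\]
Let $X'$ be a conditionally independent copy of $X$ given $(T,A_j,X_{A_j})$. Then
\[
\E\,2\pi_j(1-\pi_j)=\Pr\big(\Tr(\mu X_{i_{j+1}})\neq\Tr(\mu X'_{i_{j+1}})\big).
\]
Since $X'$ is a possible guess, $\Pr(X\neq X')\geq\delta_j$. If $X\neq X'$, the two codewords differ in more than $n-k$ positions, all outside $A_j$. So they differ at $i_{j+1}$ with probability at least $1-R$, and in that case the traces differ for half of the values of $\mu$.
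\end{IEEEproof}

The receiver does not have these exact symbols. However, the codewords that can be recovered from them are sparse in the binary Hamming metric. Bounding a list by sampling coordinates is an idea taken from \cite{KRSW}.

\begin{lem}\label{sparse}
Fix a basis and integers $0\leq j<m\leq n$. Let $\psi$ assign a codeword to each pair formed by a set $A$ of $j$ positions and a word in $\F_q^A$. Let $\mathcal L$ be the set of those $c\in\code$ such that $\psi(A,c_A)=c$ for at least half of the sets $A$. For any $c^0\in\code$ and $w\geq1$, at most
\[
4e^mb^{4mw/n}
\]
elements of $\mathcal L$ differ from $c^0$ in exactly $w$ bits.
\end{lem}

\begin{IEEEproof}
Let $c$ be such an element, and put $r=4mw/n$. On average, $c_A$ and $c^0_A$ differ in $jw/n\leq r/4$ bits. By Markov's inequality, for at least a quarter of the sets $A$ we have both $\psi(A,c_A)=c$ and a difference of at most $r$ bits on $A$. For a given $A$, a codeword with these two properties is determined by $c_A$. So there are at most
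\[
\sum_{i\leq r}\binom{mb}{i}\leq b^r(1+1/b)^{mb}\leq e^mb^r
\]
such codewords. Counting the pairs $(c,A)$ proves the lemma.
\end{IEEEproof}

\begin{thm}\label{word}
Consider generalized Reed--Solomon codes over $\F_{2^b}$ with $n\to\infty$, $R\to R_0\in(0,1)$ and
\[
\log b=o\big((\log n)^{1/3}\big).
\]
There are sets of bases, containing a fraction $1-o(1)$ of all bases, with the following property. For every channel $W$ with $I(W)>R_0$, the average word error rate of ML decoding tends to zero, uniformly over the bases in these sets.
\end{thm}

\begin{IEEEproof}
Fix a channel $W_1$ with $I(W_1)>R_0$ and a binary symmetric channel $W_2$ with crossover probability $p_2<1/2$. We first show that the word error rate on $W_1\times W_2$, averaged over the bases, tends to zero.

Let the $\lambda_a$ be independent and uniform, and define $O_a$ and $T$ with the channel $W_1$. The $O_a$ are independent and identically distributed given $X$. Hence
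\[
H_t(W_1)-H_{t+1}(W_1)=H(O_{t+1}|O_1,\dots,O_t)-H(O_1|X)
\]
is non-increasing in $t$. Choose $\varepsilon>0$ with $(1-\varepsilon)I(W_1)>R_0$, and put $t_0=\lceil(1-\varepsilon)b\rceil$ and $\theta=\ell^{-1/3}$. By Corollary \ref{mean},
\[
H_b(W_1)-H_{b+1}(W_1)\leq\frac{H_{t_0}(W_1)}{b-t_0}=O(n\theta).
\]
Let $m=\lceil n\sqrt{\theta/\log b}\,\rceil$. The hypothesis says that $\theta\log b\to0$, so $m\log b=o(n)$. By Lemma \ref{fewsymbols}, there is $j<m$ with
\[
\delta_j=O(n\theta/m)=O\big(\sqrt{\theta\log b}\,\big)=o(1).
\]

For each value of $T$, let $\psi$ be an optimal rule for guessing $X$ from $(A,X_A)$, and define $\mathcal L(T)$ from $\psi$ as in Lemma \ref{sparse}. If $X\notin\mathcal L(T)$, the rule fails for more than half of the sets $A$. Therefore $\Pr(X\notin\mathcal L(T))\leq2\delta_j$. Now condition on $\lambda_1,\dots,\lambda_b$ being a basis. This probability remains at most $8\delta_j$.

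Decode to an element of $\mathcal L(T)$ whose binary image is closest to the output $Y^2$ of $W_2$. The noise in $Y^2$ is independent of $(X,T)$. By the Bhattacharyya bound, a word at bit distance $w$ from $X$ is at least as close to $Y^2$ as $X$ with probability at most $\zeta^w$, where $\zeta=2\sqrt{p_2(1-p_2)}<1$. Distinct codewords differ in more than $n-k$ bits. By Lemma \ref{sparse}, the error probability is at most
\[
8\delta_j+4e^m\sum_{w>n-k}\big(\zeta\,b^{4m/n}\big)^w.
\]
Since $b^{4m/n}\to1$ and $m=o(n)$, this tends to zero. ML decoding is at least as good.

Finally, enumerate the pairs $(W_1,W_2)$ of this kind that have rational transition probabilities and whose first output alphabet is an initial segment of the positive integers. Let $P^{(i)}$ be the ML word error rate on the $i$-th product channel, as a function of the basis. By dominated convergence, the mean $\eta_n$ of $\sum_{i\geq1}2^{-i}P^{(i)}$ tends to zero. Keep the bases for which this sum is at most $\sqrt{\eta_n}$. They form a fraction at least $1-\sqrt{\eta_n}$, and each $P^{(i)}$ tends to zero uniformly on them. By Lemma \ref{split}, every $W$ with $I(W)>R_0$ can simulate one of the enumerated channels.
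\end{IEEEproof}

\begin{rem}
Some restriction on the field is necessary in Theorem \ref{word}, although we do not claim that ours is the best one. If all $u_i=1$, the code contains the constant words, so in any basis a whole plane can be complemented without leaving the code. On the binary symmetric channel with $0<p<1/2$, ML decoding then fails with probability at least $1-(1-p^n)^b$. This tends to one if $bp^n\to\infty$.
\end{rem}

\begin{rem}\label{continuous}
Theorems \ref{equivocation}, \ref{iber} and \ref{word} also hold for infinite output alphabets, and in particular for the Gaussian channel. Indeed, $I(W)$ is the supremum of the symmetric capacities of the finite quantizations of $W$, and $c_0$ does not depend on the channel. This extends \eqref{eq:good} and the statements for $R_0<I(W)$. The proof for $R_0>I(W)$ then applies without change.
\end{rem}

\appendix[Some known inequalities]

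We collect here the standard facts and the cited results used above.

\begin{lem}\label{channel}
Let $W$ be a channel.
\begin{enumerate}
\item $I_W(\pi)\geq2I(W)\min\{\pi,1-\pi\}$ and $|I_W(\pi)-I_W(\pi')|\leq h(|\pi-\pi'|)$.
\item Let $Z_1,\dots,Z_r$ be finitely valued random variables, let $B_i$ be a bit determined by $Z_i$, and let $\pi_i=\Pr(B_i=1|Z_1,\dots,Z_{i-1})$. Then $I(B;W(B))\geq\sum_i\E I_W(\pi_i)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The function $I_W$ is concave, vanishes at $0$ and $1$, and is at most $h$. This gives the first inequality. It also shows that $I_W(\pi+\delta)-I_W(\pi)$ lies between $-I_W(1-\delta)$ and $I_W(\delta)$, which gives the second one.

For 2), let $Y=W(B)$. Then $I(B;Y)=\sum_i\big(H(Y_i|Y_1,\dots,Y_{i-1})-H(Y_i|B_i)\big)$. Conditioning also on $Z_1,\dots,Z_{i-1}$ lowers the first entropy to $H(Y_i|Z_1,\dots,Z_{i-1})$, and the $i$-th term becomes $\E I_W(\pi_i)$.
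\end{IEEEproof}

\begin{lem}[Polynomial Freiman--Ruzsa theorem]\label{pfr}
For every random vector $B$ in $\F_2^n$ there is a subspace $V\subseteq\F_2^n$ such that, if $U$ is uniform on $V$ and independent of $B$,
\[
2H(B+U)-H(B)-\dim V\leq11\,\sigma(B).
\]
\end{lem}

\begin{IEEEproof}
This is \cite[Theorem 1.8]{GGMT} with both variables distributed as $B$.
\end{IEEEproof}

\begin{lem}[Entropic Balog--Szemer\'edi--Gowers lemma]\label{bsg}
Let $A$ and $B$ be jointly distributed in $\F_2^n$, and let $Z=A+B$. Then
\[
\sum_z\Pr(Z=z)\,\sigma(A\mid Z=z)\leq3I(A;B)+2H(Z)-H(A)-H(B).
\]
\end{lem}

\begin{IEEEproof}
The result comes from \cite{Tao}, in the form of \cite[Lemma A.2]{GGMT}. We recall the argument. Let $(A',B')$ be a conditionally independent copy of $(A,B)$ given $Z$, and let $D=A+B'=A'+B$. By submodularity,
\[
H(D)+H(D,A,B)\leq H(D,A)+H(D,B)\leq2H(A)+2H(B).
\]
As $H(D,A,B)=2H(A,B)-H(Z)$, we get $H(A+A'|Z)\leq H(D)\leq H(Z)+2I(A;B)$. Now subtract $H(A|Z)=H(A,B)-H(Z)$.
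\end{IEEEproof}

\begin{lem}[Schwartz--Zippel lemma with multiplicities]\label{multiplicity}
Let $P$ be a non-zero polynomial of total degree $\rho$ in $m$ variables over a field, and let $S$ be a finite non-empty subset of the field. The average multiplicity of $P$ at the points of $S^m$ is at most $\rho/|S|$.
\end{lem}

\begin{IEEEproof}
See \cite{DKSS}.
\end{IEEEproof}

\begin{lem}[Bounded differences]\label{mcdiarmid}
Let $F$ be a function of $b$ independent random variables that changes by at most $n$ when one variable is changed. Then $\Pr(F>\E F+\varepsilon nb)\leq e^{-2\varepsilon^2b}$ for every $\varepsilon>0$.
\end{lem}

\begin{IEEEproof}
See \cite{McDiarmid}.
\end{IEEEproof}

\end{document}
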